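\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Finite Length of Inertial Bregman Alternating Linearized Minimization for Partly Tame Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huang, Wu and Zeng proved that bounded runs of their inertial Bregman alternating linearized minimization algorithm have finite length on Kurdyka--{\L}ojasiewicz (KL) objectives. We obtain the same conclusion under a strictly weaker condition, which allows critical values to accumulate. We then verify this condition for objectives that are only partly tame: a definable function of all $n$ variables plus a function of $m$ definable features, where the latter function need not be definable or KL. Finite length holds for almost every perturbation of the second term alone. The perturbation has $m$ or $2m$ parameters, however large $n$ is, and critical points may remain degenerate and nonisolated. In multiplicative Retinex models, the observed image itself is the perturbation. The main tool is an extension of Kurdyka's inequality, proved by rescaling a contact form. The exceptional parameters form a null set, which has positive codimension when the tame part is globally subanalytic. An example shows that neither statement can be improved in terms of Hausdorff dimension.
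\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{any} imaging models couple two unknowns through a smooth fidelity term and regularize each of them separately. Retinex enhancement, which writes an image $S$ as a pixelwise product $x_1\circ x_2$ of reflectance and illumination, is a typical case. With this application in mind, Huang, Wu and Zeng \cite{HWZ} studied the minimization of
\begin{equation}\label{problem}
\Phi(x)=\theta_1(x_1)+h(x_1,x_2)+\theta_2(x_2),\qquad h=h^+-h^-,
\end{equation}
over $x=(x_1,x_2)\in\R^n$, and proposed an inertial Bregman alternating linearized minimization algorithm. Their main result \cite[Theorem 2]{HWZ} says that if $\Phi$ is a KL function, then every bounded run has finite length, that is, $\sum_k\|x^{k+1}-x^k\|<\infty$.

The same hypothesis underlies the abstract descent theory of \cite{ABS}, the alternating method of \cite{BST}, and its inertial versions \cite{PS,HPG,Yang}. Other restrictions have been relaxed. Global Lipschitz constants were removed from the proximal gradient method in \cite{JKM}, and entropy-like kernels were treated in \cite{CFS} through a scaled KL property. All these results need a KL-type inequality for the whole objective, or for a Lyapunov function built from it. The hypothesis cannot simply be deleted, since gradient trajectories of smooth functions may fail to converge \cite{AMA}. It is usually verified by showing that $\Phi$ is tame, that is, definable in an o-minimal structure \cite{Kur,BDLS}. One non-definable term, even a function of one variable, invalidates this argument.

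Another approach is to perturb the problem. By Sard's theorem, almost every linear tilt of a $C^2$ function has only nondegenerate critical points. Nonsmooth genericity results are given in \cite{DL,DIL}. These tilt all $n$ variables, and the data of a model rarely supply such a tilt. For instance, $\|S-x_1\circ x_2\|^2$ is invariant under $(x_1,x_2)\mapsto(\lambda x_1,x_2/\lambda)$, so no choice of $S$ isolates its nonzero critical points.

We show that it is enough to perturb the term that is not tame. Table \ref{tab} compares the hypotheses. Our contributions are the following.
\begin{itemize}
\item We prove the conclusion of \cite[Theorem 2]{HWZ} for every run having one cluster point at which $\Phi$ has \emph{integrable slope} (Theorem \ref{thm1}). This condition is strictly weaker than the KL property.
\item We prove that partly tame objectives have integrable slope for almost every perturbation of the non-tame term (Theorem \ref{thm2}). This is our main result. It rests on a volume inequality valid in every o-minimal structure (Lemma \ref{contact}). To our knowledge, both are new.
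\item We show that the parameters admitting a bounded run of infinite length can have full Hausdorff dimension. If the tame part is semialgebraic, their codimension can be arbitrarily small (Theorem \ref{thm3}).
\end{itemize}

\begin{table}[h]
\centering
\caption{Hypotheses in related results.}\label{tab}
\begin{tabular}{llll}
\hline
Result & Objective & Perturbation & Conclusion\\\hline
\cite{HWZ,BST,PS} & KL & none & finite length\\
\cite{CFS} & scaled KL & none & finite length\\
\cite{DIL} & semialgebraic & all $n$ variables & finitely many critical points\\\hline
Theorem \ref{thm1} & integrable slope & none & finite length\\
Theorem \ref{thm2} & tame $+$ non-tame in $m$ features & $m$ or $2m$ parameters & finite length\\\hline
\end{tabular}
\end{table}

Section II describes the ideas we build on and fixes notation. Section III presents the model and the algorithm, and Section IV proves the convergence results. Applications and the sharpness example are in Section V. Section VI concludes.

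\section{Related Works}
\subsection{Length estimates and near-critical values}
Kurdyka \cite{Kur} derived his inequality by choosing definably, on each level set, a point where the gradient is nearly smallest. Lemma \ref{contact} carries this idea from a curve to a $(2m+1)$-dimensional family. Bolte, Daniilidis, Ley and Mazet \cite{BDLM} characterized the KL property by the integrability of the reciprocal of the smallest slope on level sets, at a critical value that is isolated from above. Our condition is a thickened form of theirs and needs no isolation. Measuring sets of near-critical values goes back to Yomdin \cite{Yom}.

For the non-tame term we use Minty's parametrization \cite{Min}, which was applied to nonconvex functions in \cite{PR} and to genericity questions in \cite{DL}. The Lyapunov function comes from \cite{PS,HWZ}. The observation that one cluster point can replace boundedness is from \cite{ABS}.

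\subsection{Preliminaries}
We write $B(x,t)$ for an open ball, $|A|$ for Lebesgue measure, and $\dim_H$ for Hausdorff dimension. A function is $C^{1,1}_{\rm loc}$ if its gradient is Lipschitz on bounded sets. The Fr\'echet and limiting subdifferentials are $\widehat\partial f$ and $\partial f$, and $x$ is critical if $0\in\partial f(x)$. The Bregman distance is $D_\psi(y,x)=\psi(y)-\psi(x)-\ip{\nabla\psi(x)}{y-x}$. In the next three definitions, $f$ is proper and lower semicontinuous (lsc).

\begin{definition}[Proximal subgradients]
For $r>0$ and $x\in{\rm dom}f$, we write $u\in\partial_rf(x)$ if
\[
f(y)\ge f(x)+\ip{u}{y-x}-\tfrac r2\|y-x\|^2\qquad\text{for all }y\in B(x,1).
\]
\end{definition}
The sets $\partial_rf(x)$ increase with $r$ and are contained in $\widehat\partial f(x)$.

\begin{definition}[KL property]
The function $f$ has the KL property at $\bar x$ if there are $\eta>0$ and a continuous concave $\phi:[0,\eta)\to\R_+$, with $\phi(0)=0$, of class $C^1$ on $(0,\eta)$ and with $\phi'>0$, such that
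$\phi'(f(x)-f(\bar x))\,{\rm dist}(0,\partial f(x))\ge1$
whenever $x\in B(\bar x,\eta)$ and $0<f(x)-f(\bar x)<\eta$. It is a KL function if this holds at every point of ${\rm dom}\,\partial f$.
\end{definition}

\begin{definition}[Integrable slope]\label{IS}
For $X\subset\R^n$ and $r>0$, the slope profile of $f$ is
\[
\kappa(c)=\inf\big\{\|u\|+|f(x)-c|^{1/2}:\ x\in X,\ u\in\partial_rf(x)\big\},\qquad c\in\R.
\]
We say that $f$ has integrable slope at $\bar x\in{\rm dom}f$ if, for every $r>0$, there is $\eta\in(0,1]$ such that the profile for $X=B(\bar x,\eta)$ satisfies
\[
\int_{f(\bar x)}^{f(\bar x)+\eta}\frac{dc}{\kappa(c)}<\infty .
\]
\end{definition}
The profile is continuous or identically $+\infty$. Call the numbers $2^{-i}$, $i\in\mathbb N$, dyadic. For dyadic $t_0$, splitting according to the size of $\kappa$ gives
\begin{equation}\label{dyadic}
\int_{\{\kappa<t_0\}}\frac{dc}{\kappa(c)}\le 2\sum_{t\le t_0\ {\rm dyadic}}\frac{|\{\kappa<t\}|}{t}.
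\end{equation}

``Definable'' refers to a fixed o-minimal expansion of the real field. Examples are the semialgebraic sets, the globally subanalytic sets, and the structure $\R_{\exp}$ generated by the exponential function. Sets described by first-order formulas in definable data are definable; in particular, so is the graph of $\widehat\partial F$ for definable $F$. We use three standard facts \cite{DM}.
\begin{itemize}
\item[(O1)] A definable family of nonempty sets has a definable selection.
\item[(O2)] A definable map on $A\subset\R^d$ is $C^2$ on a definable open set $A'\subset A$ with $|A\setminus A'|=0$. In particular, $A$ contains a ball if $|A|>0$.
\item[(O3)] The number of isolated points in a fiber of a definable map is bounded independently of the fiber.
\end{itemize}
We also need Frostman's lemma \cite[Theorem 8.8]{Mat}: a Borel set of positive $d$-dimensional Hausdorff measure carries a nonzero finite measure $\mu$ with $\mu(B(x,t))\le t^d$ for all $x$ and $t$. Finally, we use a special case of the structure theorem for Lebesgue classes of Cluckers and Miller.

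\begin{lemma}[\cite{CM}]\label{CMlem}
Let $f:(0,\infty)\times\R^d\to\R$ be globally subanalytic. As $R$ varies, the sets $\{p\in(0,\infty):f(R,\cdot)\in L^p(\R^d)\}$ form a finite family of open intervals.
\end{lemma}

\section{Partly tame model with algorithm}
\subsection{The model}
Let $F:\R^n\to(-\infty,+\infty]$ be proper, lsc and definable. Let $P:\R^n\to\R^m$, $m\ge1$, be $C^1$ and definable. For a shift $s\in\R^m$ and a tilt $v\in\R^m$, put
\begin{equation}\label{model}
\Phi_{s,v}(x)=F(x)+g(P(x)-s)-\ip{v}{P(x)}.
\end{equation}
We call this family \emph{partly tame} in either of the following situations.
\begin{itemize}
\item[(S)] $g$ is an arbitrary $C^{1,1}_{\rm loc}$ function.
\item[(N)] $g$ is an arbitrary proper lsc function. After a permutation of coordinates, $x=(y,z)$, $P(x)=y$ and $F(x)=F_0(x)+F_1(z)$, with $F_0\in C^{1,1}_{\rm loc}$.
\end{itemize}
In terms of \eqref{problem}, (S) allows a non-tame term in the coupling. Situation (N) allows an arbitrary $\theta_1$ when $h$ and $\theta_2$ are definable.

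\subsection{The algorithm}
Algorithm \ref{alg} is the method of \cite{HWZ}. We abbreviate
\[
\Delta^k=x^k-x^{k-1},\qquad h^\pm_{1,k}=h^\pm(\cdot,x_2^k),\qquad h^\pm_{2,k}=h^\pm(x_1^{k+1},\cdot),\qquad h_{i,k}=h^+_{i,k}-h^-_{i,k}.
\]

\begin{algorithm}[h]
\caption{Inertial Bregman alternating linearized minimization \cite{HWZ}}\label{alg}
Take $x^{-1}=x^0\in{\rm dom}\,\Phi$. For $k=0,1,\dots$ and $i=1,2$, choose $x_i^{k+1}\in\arg\min\,(\theta_i+Q_{i,k})$, where
\[
Q_{i,k}(y)=h^+_{i,k}(y)-\ip{y}{\nabla h^-_{i,k}(x_i^k+\beta_i^k\Delta_i^k)+\tau_i^k\alpha_i^k\Delta_i^k}+\tau_i^kD_{\psi_{i,k}}(y,x_i^k).
\]
\end{algorithm}

\section{Convergence results}
A \emph{run} is an infinite sequence generated by Algorithm \ref{alg} under the following assumptions.

\begin{assumption}\label{A1}
The functions $\theta_i$ are proper and lsc, and $h\in C^{1,1}_{\rm loc}$. Each $\nabla h^-_{i,k}$ is $L_i^k$-Lipschitz, and $\sup_kL_i^k<\infty$.
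\end{assumption}

\begin{assumption}\label{A2}
The kernels $\psi_{i,k}$ are differentiable and $\rho_i$-strongly convex. Their gradients are Lipschitz on each bounded set, uniformly in $k$.
\end{assumption}

\begin{assumption}\label{A3}
The sequences $\alpha_i^k,\beta_i^k\ge0$ and $\tau_i^k>0$ are bounded. There are $\delta_1,\delta_2,\varepsilon>0$ such that, for all $i$ and $k$,
\[
\alpha_i^k\tau_i^k+\beta_i^kL_i^k+\varepsilon\le\delta_i\le(\rho_i-\alpha_i^k)\tau_i^k-(1+\beta_i^k)L_i^k-\varepsilon .
\]
\end{assumption}

\begin{remark}
This includes the setting of \cite{HWZ}. The parameter rule of that paper implies Assumption \ref{A3}, as is checked in the proof of its descent estimate (Lemma 1 there). A uniform Lipschitz bound for the kernel gradients is not among its listed assumptions, but is used in the proof of its subgradient estimate. We do not assume that $\Phi$ is bounded below.
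\end{remark}

For a run, define
\[
\Theta_k=\Phi(x^k)+\sum_{i=1}^2\frac{\delta_i}2\|\Delta_i^k\|^2,\qquad d_k=\big(\|\Delta^k\|^2+\|\Delta^{k-1}\|^2\big)^{1/2}.
\]
Finite length is equivalent to $\sum_kd_k<\infty$. The first lemma is from \cite{PS,HWZ}; we include the short proof.

\begin{lemma}\label{descent}
For every run and every $k\ge1$, we have $\Theta_{k-1}-\Theta_k\ge\frac\varepsilon2d_k^2$.
\end{lemma}
\begin{proof}
Compare $x_i^{k+1}$ with $x_i^k$ in the $i$th subproblem. Use the strong convexity of the kernel and the inequality
\[
h^-_{i,k}(x_i^k)-h^-_{i,k}(x_i^{k+1})\le-\ip{\nabla h^-_{i,k}(x_i^k)}{\Delta_i^{k+1}}+\tfrac12L_i^k\|\Delta_i^{k+1}\|^2 .
\]
This shows that the update of block $i$ changes $\Phi$ by at most
\[
(\alpha_i^k\tau_i^k+\beta_i^kL_i^k)\|\Delta_i^k\|\|\Delta_i^{k+1}\|-\frac{\rho_i\tau_i^k-L_i^k}2\|\Delta_i^{k+1}\|^2
\le\frac{\delta_i-\varepsilon}2\|\Delta_i^k\|^2-\frac{\delta_i+\varepsilon}2\|\Delta_i^{k+1}\|^2 ,
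\]
by Young's inequality and Assumption \ref{A3}. Sum over $i$.
\end{proof}

The next lemma sharpens the usual subgradient estimate by keeping the proximal parameter fixed.

\begin{lemma}\label{subgrad}
Let a run have a cluster point $\bar x$. Then $d_k\to0$, $\Theta_k\downarrow\Phi(\bar x)$, and $\bar x$ is critical. Moreover, there are $r,C>0$ such that, for all large $k$ with $x^k\in B(\bar x,1)$, some $u^k\in\partial_r\Phi(x^k)$ satisfies $\|u^k\|\le Cd_k$.
\end{lemma}
\begin{proof}
Lower semicontinuity gives $\lim\Theta_k\ge\Phi(\bar x)>-\infty$, so $d_k\to0$ by Lemma \ref{descent}.

Suppose that $x^{k+1}\in B(\bar x,1)$ and $d_{k+1}\le1$. Since $h^+_{i,k}=h_{i,k}+h^-_{i,k}$, the gradient of $Q_{i,k}$ is Lipschitz on $B(x_i^{k+1},1)$ with a constant $r_0$ independent of $k$. Minimality therefore gives $-\nabla Q_{i,k}(x_i^{k+1})\in\partial_{r_0}\theta_i(x_i^{k+1})$. Adding $h$, we obtain $u^{k+1}\in\partial_r\Phi(x^{k+1})$, with $r$ independent of $k$, where
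\begin{align*}
u_i^{k+1}={}&\nabla_{x_i}h(x^{k+1})-\nabla Q_{i,k}(x_i^{k+1})\\
={}&\big[\nabla_{x_i}h(x^{k+1})-\nabla h_{i,k}(x_i^{k+1})\big]
-\big[\nabla h^-_{i,k}(x_i^{k+1})-\nabla h^-_{i,k}(x_i^k+\beta_i^k\Delta_i^k)\big]\\
&+\tau_i^k\alpha_i^k\Delta_i^k-\tau_i^k\big[\nabla\psi_{i,k}(x_i^{k+1})-\nabla\psi_{i,k}(x_i^k)\big].
\end{align*}
Each of the four terms is $O(d_{k+1})$.

Take a subsequence converging to $\bar x$, and test the inequality defining $u^k\in\partial_r\Phi(x^k)$ at $\bar x$. This gives $\limsup\Phi(x^k)\le\Phi(\bar x)$ along the subsequence, and hence $\Theta_k\downarrow\Phi(\bar x)$. Passing to the limit in the same inequality, at any point of $B(\bar x,1)$, gives $0\in\partial_r\Phi(\bar x)$.
\end{proof}

\begin{theorem}\label{thm1}
Let a run have a cluster point $\bar x$ at which $\Phi$ has integrable slope. Then the run has finite length and converges to the critical point $\bar x$. The KL property at $\bar x$ implies integrable slope at $\bar x$.
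\end{theorem}
\begin{proof}
Take $r$ from Lemma \ref{subgrad}, and take $\eta$ and $\kappa$ from Definition \ref{IS}. Put $X=B(\bar x,\eta)$. By Lemma \ref{descent}, the intervals $I_k=(\Theta_k,\Theta_k+\frac\varepsilon2d_k^2)$ are disjoint. For large $k$ they lie in $(\Phi(\bar x),\Phi(\bar x)+\eta)$. If also $x^k\in X$, the pair $(x^k,u^k)$ shows that $\kappa\le C'd_k$ on $I_k$, with $C'$ independent of $k$. Thus
\[
d_k\le\frac{2C'}\varepsilon\int_{I_k}\frac{dc}{\kappa(c)},\qquad\text{and so}\qquad\sum_{k:\,x^k\in X}d_k<\infty .
\]
Choose $k_1$ such that $\|x^{k_1}-\bar x\|$, the tail of this sum after $k_1$, and all $d_k$ with $k>k_1$ are less than $\eta/3$. If $x^{k_1},\dots,x^k\in X$, the triangle inequality gives $x^{k+1}\in X$. The run therefore stays in $X$ and has finite length.

For the last assertion, assume the KL property and normalize $\Phi(\bar x)=0$. Let $c>0$ be small, let $x$ be near $\bar x$, and let $u\in\partial_r\Phi(x)$. Either $|\Phi(x)-c|\ge c/2$, or $c/2<\Phi(x)<3c/2$. In the second case, concavity gives $\|u\|\ge1/\phi'(c/2)$. Hence $1/\kappa(c)\le\sqrt{2/c}+\phi'(c/2)$, which is integrable near $0$.
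\end{proof}

\begin{remark}
Theorem \ref{thm1} contains \cite[Theorem 2]{HWZ}, and its hypothesis is strictly weaker even for smooth functions. Let $A=\{0,1,\frac12,\frac14,\dots\}$ and $f(y)=\int_0^y{\rm dist}(\sigma,A)\,d\sigma$. The critical values $f(2^{-j})$ decrease strictly to $f(0)$, so the KL property fails at $0$. The set $\{|f'|<t\}$ consists of $O(\log(1/t))$ intervals of length $O(t)$. Hence $|\{\kappa<t\}|=O(t^2\log(1/t))$, and $f$ has integrable slope by \eqref{dyadic}.
\end{remark}

We now state the main result.

\begin{theorem}\label{thm2}
Let \eqref{model} be partly tame, and let the space $\Pi$ of parameters $(s,v)$ be one of the following:
\begin{itemize}
\item[(i)] $\Pi=\R^m\times\R^m$;
\item[(ii)] $\Pi=\{0\}\times\R^m$, provided that $g\in C^{1,1}_{\rm loc}$;
\item[(iii)] $\Pi=\R^m\times\{0\}$, provided that $g$ is strongly convex.
\end{itemize}
There is a set $E$ of Lebesgue measure zero in $\Pi$, depending only on $F$, $P$ and $g$, such that for $(s,v)\in\Pi\setminus E$ the function $\Phi_{s,v}$ has integrable slope throughout its domain. For these parameters and any splitting \eqref{problem} of $\Phi_{s,v}$, every run either satisfies $\|x^k\|\to\infty$, or has finite length and converges to a critical point.

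If $F$ and $P$ are globally subanalytic, then $\dim_HE\le\dim\Pi-\gamma$, where $\gamma>0$ depends only on $F$ and $P$.
\end{theorem}

The initial point, the kernels and the algorithmic parameters may all depend on $(s,v)$. The proof needs two lemmas, one for each part of the objective.

For $R>0$ and $t\in(0,1]$, let $\T_R(t)$ be the set of $(a,b,c)\in\R^m\times\R^m\times\R$ for which there exist $x,w,u$ with
\begin{equation}\label{tube}
\begin{gathered}
\|x\|,\|w\|\le R,\qquad u\in\widehat\partial F(x)+DP(x)^\top w,\\
\|u\|,\ \|P(x)-a\|,\ \|w-b\|\le t,\qquad |F(x)+\ip{w}{P(x)-a}-c|\le t^2 .
\end{gathered}
\end{equation}
Thus $b$ is an approximate multiplier, and $c$ an approximate critical value, for minimizing $F$ subject to $P(x)=a$. These sets form a definable family and increase with $t$.

\begin{lemma}\label{contact}
With $\gamma=0$, we have
\begin{equation}\label{volume}
\int_0^1\frac{|\T_R(t)|}{t^{m+2+\gamma}}\,dt<\infty\qquad\text{for every }R>0 .
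\end{equation}
If $F$ and $P$ are globally subanalytic, then \eqref{volume} holds for some $\gamma\in(0,1)$.
\end{lemma}
\begin{proof}
Write $\omega=(a,b,c)$. Let $A\subset\R^{2m+1}$ and $t:A\to(0,1]$ be definable, with $\omega\in\T_R(t(\omega))$ for all $\omega\in A$. We first show that
\begin{equation}\label{claim}
\int_At(\omega)^{-m-1}\,d\omega<\infty .
\end{equation}

By (O1), choose definable maps $x,w,u$ on $A$ satisfying \eqref{tube}. Define $\sigma$ on $A$ by
\begin{equation}\label{sigma}
c=F(x)+\ip{w}{P(x)-a}+\sigma|\sigma|,
\end{equation}
so that $|\sigma|\le t$. By (O2), after removing a null set we may assume that $A$ is open and that $t,x,w,u,\sigma,|\sigma|,F(x)$ and $P(x)$ are $C^2$ functions of $\omega$.

At each $\omega$, the vector $u-DP(x)^\top w$ is a Fr\'echet subgradient of $F$ at $x$. The linear form $d(F(x))-\ip{u-DP(x)^\top w}{dx}$ is therefore nonnegative in every direction, so it vanishes. Differentiating \eqref{sigma}, we find that the contact form $\vartheta=dc+\ip{b}{da}$ satisfies
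\[
\vartheta=\ip{u}{dx}+\ip{b-w}{da}+\ip{P(x)-a}{dw}+2|\sigma|\,d\sigma .
\]
In other words, $\nu:=\vartheta/t$ equals $\sum_ip_i\,dq_i$, where
\[
p=t^{-1}\big(u,\ b-w,\ P(x)-a,\ 2|\sigma|\big),\qquad q=(x,a,w,\sigma).
\]
By \eqref{tube} and the continuity of $P$, both $p$ and $q$ are bounded definable maps.

We compute $\nu\wedge(d\nu)^m$ in two ways. Since $d\nu=t^{-1}d\vartheta+d(t^{-1})\wedge\vartheta$ and $\vartheta\wedge\vartheta=0$, all derivatives of $t$ drop out:
\begin{equation}\label{conformal}
\nu\wedge(d\nu)^m=t^{-m-1}\,\vartheta\wedge(d\vartheta)^m
=m!\,t^{-m-1}\,dc\wedge db_1\wedge da_1\wedge\dots\wedge db_m\wedge da_m .
\end{equation}
On the other hand,
\[
\nu\wedge(d\nu)^m=\sum_{i_0,\dots,i_m}p_{i_0}\,dq_{i_0}\wedge dp_{i_1}\wedge dq_{i_1}\wedge\dots\wedge dp_{i_m}\wedge dq_{i_m}.
\]
The density of each term is a bounded function times $\det DH$, where $H:A\to\R^{2m+1}$ is a bounded definable $C^1$ map. A point where $\det DH\ne0$ is isolated in its fiber. By (O3), each fiber has at most $N$ such points, for some $N$. The area formula gives $\int_A|\det DH|\le N|H(A)|<\infty$. Comparison with \eqref{conformal} proves \eqref{claim}.

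For $\omega\in\T_R(1)$, let $T_R(\omega)=\inf\{t:\omega\in\T_R(t)\}$. The set $\{T_R=0\}$ is null. Otherwise it would contain a small ball with some center $\omega_0$, and $t(\omega)=\|\omega-\omega_0\|^2$ on the punctured ball would violate \eqref{claim}. Now apply \eqref{claim} on $\{T_R>0\}$ with $t=\min\{1,2T_R\}$. We obtain, for $\gamma=0$,
\begin{equation}\label{Lp}
\int_{\T_R(1)}T_R^{-m-1-\gamma}\,d\omega<\infty .
\end{equation}

In the globally subanalytic case, apply Lemma \ref{CMlem} to $1/T_R$, extended by zero outside $\{T_R>0\}$. The finitely many open intervals all contain $m+1$. Hence \eqref{Lp} holds with one $\gamma\in(0,1)$ for all $R$. In both cases, \eqref{volume} follows from \eqref{Lp} by Tonelli's theorem.
\end{proof}

\begin{lemma}\label{minty}
Let $g$ be proper and lsc on $\R^m$, let $R\ge1$, and put
\[
\mathcal G_R=\{(y,\xi):\ \xi\in\partial_Rg(y),\ \|y\|,\|\xi\|\le R\}.
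\]
For $t\in(0,1)$, every $t$-separated subset of $\mathcal G_R$ has at most $Ct^{-m}$ points, where $C=C(m,R)$. If $(y,\xi),(y',\xi')\in\mathcal G_R$ are at distance at most $t$, then
\begin{equation}\label{taylor}
|g(y)-g(y')-\ip{\xi}{y-y'}|\le(1+R)t^2 .
\end{equation}
\end{lemma}
\begin{proof}
For two points of $\mathcal G_R$ with $\|y-y'\|<1$, the subgradient inequalities give
\[
\ip{\xi'-\xi}{y-y'}-\tfrac R2\|y-y'\|^2\le g(y)-g(y')-\ip{\xi}{y-y'}\le\tfrac R2\|y-y'\|^2 .
\]
This proves \eqref{taylor}. It also gives $\ip{\xi-\xi'}{y-y'}\ge-R\|y-y'\|^2$, whence
\[
\|(\xi+3Ry)-(\xi'+3Ry')\|^2\ge\|\xi-\xi'\|^2+\|y-y'\|^2 .
\]
Split $\mathcal G_R$ into a bounded number of parts whose $y$-projections have diameter less than $1$. On each part, $(y,\xi)\mapsto\xi+3Ry$ maps into a fixed ball of $\R^m$ and does not decrease distances. The counting bound follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
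Fix an integer $R\ge1$, and consider parameters $\zeta=(s,v)\in\Pi$ with $\|\zeta\|\le R$. Let $\kappa_\zeta$ be the slope profile of $\Phi_\zeta$ for $X=B(0,R)$ and $r=R$. Constants below do not depend on $t$ or $\zeta$.

\emph{Step 1: multipliers.} There is $R'\ge R$ with the following property. If $x\in X$, $u\in\partial_R\Phi_\zeta(x)$ and $\|u\|\le1$, then some $w$ satisfies
\begin{equation}\label{mult}
\|w\|\le R',\qquad u\in\widehat\partial F(x)+DP(x)^\top w,\qquad (P(x)-s,\ w+v)\in\mathcal G_{R'} .
\end{equation}
In situation (S), take $w=\nabla g(P(x)-s)-v$ and use the sum rule for a $C^1$ summand. In situation (N), take $w=u_y-\nabla_yF_0(x)$. Varying only $y$ in the inequality defining $u$ gives $w+v\in\partial_{R'}g(y-s)$, because $F_0\in C^{1,1}_{\rm loc}$. Varying only $z$ gives $u_z-\nabla_zF_0(x)\in\widehat\partial F_1(z)$, and therefore $u-(w,0)\in\widehat\partial F(x)$. In both situations $w$, $w+v$ and $P(x)-s$ are uniformly bounded.

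\emph{Step 2: reduction to the tame part.} Put $C_0=\sqrt{2+R'}$, and fix a dyadic $t_0\le1/(4C_0)$. For each dyadic $t\le t_0$, choose a maximal $t$-separated subset $\{(y_j,\xi_j)\}$ of $\mathcal G_{R'}$. Define the Borel function
\[
W_t(a,b)=|\{c:(a,b,c)\in\T_{R'}(t)\}| .
\]

Suppose that $\kappa_\zeta(c)<t$. Then there are $x\in X$ and $u\in\partial_R\Phi_\zeta(x)$ with $\|u\|<t$ and $|\Phi_\zeta(x)-c|<t^2$. Take $w$ from \eqref{mult}, and take $j$ such that $(y,\xi)=(P(x)-s,w+v)$ is within $t$ of $(y_j,\xi_j)$. Set
\[
a=y_j+s,\qquad b=\xi_j-v,\qquad c'=c-g(y_j)+\ip{v}{a}.
\]
Then $P(x)-a=y-y_j$ and $w-b=\xi-\xi_j$. Moreover,
\[
F(x)+\ip{w}{P(x)-a}-c'=\big[\Phi_\zeta(x)-c\big]-\big[g(y)-g(y_j)-\ip{\xi}{y-y_j}\big].
\]
By \eqref{taylor}, $(a,b,c')\in\T_{R'}(C_0t)$. For fixed $j$ and $\zeta$, the map $c\mapsto c'$ is a translation. Hence
\begin{equation}\label{Lambda}
|\{\kappa_\zeta<t\}|\le\Lambda_t(\zeta):=\sum_jW_{C_0t}(y_j+s,\ \xi_j-v).
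\end{equation}

\emph{Step 3: averaging over the parameters.} Let $(a,b,c)\in\T_{R'}(t)$, and let $(a',b')$ be within $t$ of $(a,b)$. The same $x,w,u$ show that $(a',b',c-\ip{b}{a'-a})\in\T_{R'}(2t)$. Thus $W_t(a,b)\le W_{2t}(a',b')$. This holds for every $t\le1/2$, so averaging over $(a',b')$ gives
\begin{equation}\label{mean}
W_{C_0t}(a,b)\le Ct^{-2m}\int_{B((a,b),t)}W_{2C_0t}.
\end{equation}

Let $\gamma\ge0$ be as in Lemma \ref{contact}. Let $\mu$ be a finite Borel measure on $\Pi$ with $\mu(B(\zeta,t))\le Ct^{\dim\Pi-\gamma}$ for all balls. We claim that, for all $(a,b)$,
\begin{equation}\label{overlap}
\sum_j\mu\big(B((a-y_j,\ \xi_j-b),t)\big)\le Ct^{m-\gamma}.
\end{equation}
In case (i), Lemma \ref{minty} shows that there are $O(t^{-m})$ terms, each of size $O(t^{2m-\gamma})$. In case (ii), only indices with $\|y_j-a\|<t$ contribute. Since $\xi_j=\nabla g(y_j)$, the corresponding points $(y_j,\xi_j)$ lie in a set of diameter $O(t)$. They are $t$-separated, so there are $O(1)$ of them, each contributing $O(t^{m-\gamma})$. In case (iii), only indices with $\|\xi_j-b\|<t$ contribute. Strong convexity makes $y_j$ a Lipschitz function of $\xi_j$, and the same argument applies.

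By \eqref{mean}, \eqref{overlap} and Tonelli's theorem,
\[
\int\Lambda_t\,d\mu\le Ct^{-m-\gamma}\,|\T_{R'}(2C_0t)| .
\]
Since $\T_{R'}(t)$ increases with $t$, Lemma \ref{contact} now gives
\begin{equation}\label{finite}
\int\sum_{t\le t_0\ {\rm dyadic}}\frac{\Lambda_t(\zeta)}{t}\,d\mu(\zeta)<\infty .
\end{equation}

\emph{Step 4: the exceptional set.} Let $E_R$ be the Borel set of $\zeta\in\Pi$ with $\|\zeta\|\le R$ at which the series in \eqref{finite} diverges. Put $E=\bigcup_RE_R$. Taking $\gamma=0$ and $\mu$ equal to Lebesgue measure on a ball of $\Pi$ shows that each $E_R$ is null. In the globally subanalytic case, \eqref{finite} and Frostman's lemma show that each $E_R$ has zero Hausdorff measure of dimension $\dim\Pi-\gamma$.

Let $\zeta\notin E$. By \eqref{dyadic} and \eqref{Lambda}, $1/\kappa_\zeta$ is locally integrable for every integer $R\ge\max\{1,\|\zeta\|\}$. Given $\bar x$ and $r$, choose such an $R$ with $R\ge r$ and $B(\bar x,1)\subset B(0,R)$. The profile in Definition \ref{IS} is then at least $\kappa_\zeta$, so $\Phi_\zeta$ has integrable slope at $\bar x$. A run with $\|x^k\|\not\to\infty$ has a cluster point, and Theorem \ref{thm1} applies.
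\end{proof}

\begin{remark}
In Theorem \ref{thm2}, the KL property can fail for every parameter. Take $x=(y,z)\in\R^2$, $F=z^2$, $P=y$, and let $g(y)-y^2$ be a bounded continuous nowhere differentiable function. Then $g(y-s)-vy$ is monotone on no interval, so its local minimizers are dense. It follows that a global minimizer of $\Phi_{s,v}$ is a limit of critical points with strictly larger values.
\end{remark}

\section{Examples}
We first apply Theorem \ref{thm2} to Retinex models, and then examine the size of the exceptional set.

\subsection{Retinex models}
Let $x_1,x_2,S\in\R^m$, and let $\theta_1,\theta_2$ be proper, lsc and definable. Total variation, $\ell_0$ penalties and box constraints are admissible. In each case below, every bounded run has finite length.
\begin{itemize}
\item For any $g\in C^{1,1}_{\rm loc}$ and almost every image $S$, take
\[
\Phi=\tfrac12\|S-x_1\circ x_2\|^2+g(x_1\circ x_2)+\theta_1(x_1)+\theta_2(x_2).
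\]
Up to a constant, this is case (ii) with $P=x_1\circ x_2$, $F=\frac12\|P\|^2+\theta_1+\theta_2$ and $v=S$.
\item For any strongly convex loss $g\in C^{1,1}_{\rm loc}$ and almost every $S$, take $\Phi=g(x_1\circ x_2-S)+\theta_1(x_1)+\theta_2(x_2)$. This is case (iii).
\item For any proper lsc illumination prior $g$ and almost every $(S,v)$, take the logarithmic model
\[
\Phi=\tfrac12\|x_1-S-x_2\|^2+g(x_1)-\ip{v}{x_1}+\theta_2(x_2).
\]
Up to a constant, this is case (i) in the variables $(x_1-S,x_2)$.
\end{itemize}
No term is added to the first two models. If $\theta_1$ and $\theta_2$ are indicator functions of cones, these two models have no isolated nonzero critical point for any $S$.

\subsection{Sharpness of the exceptional set}
\begin{theorem}\label{thm3}
Let $d<1$. There are a compact set $K\subset\R$ with $\dim_HK>d$ and a family \eqref{model} with $m=1$, $P$ linear, $F$ semialgebraic and $C^2$, and $g'$ Lipschitz, with the following property. For all $(s,v)\in\R\times K$, the function $\Phi_{s,v}$ is bounded below and admits a bounded run of infinite length. If $F$ is allowed to be definable in $\R_{\exp}$, one can have $\dim_HK=1$.
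\end{theorem}

Thus, in cases (i) and (ii) of Theorem \ref{thm2}, $E$ can have full dimension, and there is no universal positive $\gamma$ for semialgebraic data. In the construction, the non-tame variable descends through many shallow wells. Its jumps move the tame variables between two nearby curves, along which they then slide much farther, in opposite directions.

\begin{proof}
\emph{Step 1: the set $K$.} Let $q_j\ge2$ be integers, to be chosen later. Put $\ell_0=1/4$ and $\ell_{j+1}=\ell_j/(2q_j)$. Generation $0$ consists of $[0,1]$. To obtain generation $j+1$, divide the left half of each interval of generation $j$ into $q_j$ equal closed intervals. The intervals of generation $j$ have length $4\ell_j$ and total length $2^{-j}$. Let $K$ be the set of points covered by every generation.

Distribute unit mass equally among the intervals of each generation. An interval of length $t\in[4\ell_{j+1},4\ell_j)$ then has mass at most $3\cdot2^{j+1}t$. If $q_j\ge q$ for all large $j$, the mass distribution principle gives
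\begin{equation}\label{dimK}
\dim_HK\ge1-\frac{\log2}{\log(2q)} .
\end{equation}

\emph{Step 2: the function $g$.} For an interval $I=[a,a+4\ell_j]$ of generation $j$, put $v_I=a+3\ell_j$. These points are distinct, and ${\rm dist}(v_I,K)\ge\ell_j$. Let $M_j=\lceil(3/2)^j\rceil$ and give $v_I$ the weight $M_j\ell_j$. The total weight is $\sum_j2^{-j}M_j/4<\infty$.

Let $g_0'$ be the generalized inverse of the function $v\mapsto v+(\text{total weight below }v)$, and let $g_0$ be a primitive. The function $g_0'$ is nondecreasing and $1$-Lipschitz. It equals $v_I$ on a closed interval $J_I$ of length $M_j\ell_j$, and takes every other real value exactly once. Define
\[
g(y)=g_0(y)+\ell_j^2\sin^2\big(\pi(y-\min J_I)/\ell_j\big)\quad\text{on each }J_I,\qquad g=g_0\quad\text{elsewhere}.
\]
The derivatives of the added terms have disjoint supports, vanish at the endpoints, have integral zero, and are $2\pi^2$-Lipschitz. Hence $g'$ is $21$-Lipschitz, and $g'=g_0'$ outside the interiors of the $J_I$. Call the points of $J_I\cap(\min J_I+\ell_j\mathbb Z)$ \emph{nodes}. We have $g\ge g_0$, with equality at the nodes.

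\emph{Step 3: proximal steps in $y$.} Fix $v\in K$. Put $G(y)=g(y)-vy$ and $G_0(y)=g_0(y)-vy$. Both are coercive and have the same unique minimizer $y^*$. For each $j$, take the interval $I$ of generation $j$ whose left half contains $v$, and write $J_j=J_I$. Then $\ell_j\le G_0'\le3\ell_j$ on $J_j$. The intervals $J_j$ lie to the right of $y^*$ and tend to it.

Consider steps
\begin{equation}\label{ystep}
y^+\in\arg\min\big\{G(\cdot)+\tfrac\lambda2(\cdot-y)^2\big\},
\end{equation}
called \emph{fast} if $\lambda=1$ and \emph{slow} if $\lambda=30$. They have four properties.

(a) \emph{Slow steps never cross a zero of $G'$, and every closed subinterval of $J_j$ of length $\ell_j$ contains such a zero.} Indeed, the slow step is the increasing map $({\rm id}+G'/30)^{-1}$, which fixes the zeros of $G'$. On $J_j$, the oscillating part of $G'$ has period $\ell_j$ and amplitude $\pi\ell_j>3\ell_j$.

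(b) \emph{Let $y'$ be a node of $J_j$. If $y\ge y'$, then $y^+\ge y'-6\ell_j$. If $y\le y'$, then $y^+\le y'$.} If $y^+<y'\le y$, comparison with $y'$ in \eqref{ystep} gives
\[
\tfrac12(y'-y^+)^2\le G(y')-G(y^+)\le G_0(y')-G_0(y^+)\le3\ell_j(y'-y^+).
\]
The second assertion holds because $G>G(y')$ to the right of $y'$. In particular, a step starting in $J_j$ has length at most $7\ell_j$.

(c) \emph{If $[y-\ell_j,y+\ell_j]\subset J_j$, a fast step from $y$ has length at least $\ell_j/14$.} Comparison with $y-\ell_j$ gives $G(y)-G(y^+)\ge\ell_j^2/2$, while $|G'|\le7\ell_j$ on $J_j$.

(d) \emph{A sequence of steps containing infinitely many fast ones converges to $y^*$.} Each step lowers $G$ by at least half its squared length. So the sequence is bounded and the steps tend to zero. A cluster point $\bar y$ of the starting points of the fast steps therefore minimizes $G+\frac12(\cdot-\bar y)^2$. Suppose that $\bar y$ is interior to some $J_I$ of generation $j$. Move to the next node in the direction of decreasing $G_0$, at a distance $e\in(0,\ell_j]$. This lowers $G$ by at least $\ell_je>e^2/2$, a contradiction. Thus $G_0'(\bar y)=G'(\bar y)=0$, and $\bar y=y^*$. The values of $G$ decrease to $G(y^*)$, which proves (d).

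\emph{Step 4: the tame part and the kernels.} Let $\chi$ be a definable $C^2$ function on $\R$ with $\chi(0)=0$ and $0<\chi'\le1$ on $(0,1]$. Take $x_1=(y,z_1,z_2)$, $x_2\in\R$ and $P(x)=y$. Let $F$ be the product of
\[
c_0\big(z_2^3-3\chi(z_1)^2z_2\big)
\]
with a compactly supported semialgebraic $C^2$ function of $z$ that equals $1$ on $[-2,2]^2$. Then $\Phi_{s,v}$ is bounded below. The shift $s$ only translates $y$, so we assume $s=0$.

Use the splitting $\theta_1=G(y)$, $\theta_2=0$, $h^+=0$, $h^-=-F$, with $\alpha_i^k=\beta_i^k=0$ and $\tau_i^k=1$. The second block has the Euclidean kernel and never moves. The first block uses the kernels
\[
\tfrac12\big[\lambda y^2+z_1^2+(z_2-\sigma z_1-\sigma'y)^2\big],\qquad\lambda\in\{1,30\},\quad|\sigma|\le1,\quad|\sigma'|\le56 .
\]
This is a compact family of positive definite quadratic forms. Assumptions \ref{A1}--\ref{A3} therefore hold if $c_0\in(0,1/6)$ is small enough.

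On the curves $\Gamma_\pm=\{z:z_2=\pm\chi(z_1),\ 0<z_1\le1\}$, we have $\partial F/\partial z_2=0$. For $z\in\Gamma_\pm$, an iteration thus consists of \eqref{ystep} and
\begin{equation}\label{zstep}
z_1^+=z_1\pm6c_0\chi(z_1)^2\chi'(z_1),\qquad z_2^+=z_2+\sigma(z_1^+-z_1)+\sigma'(y^+-y).
\end{equation}
Neither $y^+$ nor $z_1^+$ depends on $\sigma$ or $\sigma'$. Suppose that $z_1^+\le1$. Since $\chi$ is $1$-Lipschitz on $[0,1]$, we can keep $z$ on its curve by a choice of $\sigma$, with $\sigma'=0$. We can instead move $z$ to the other curve whenever
\begin{equation}\label{switch}
2\chi(z_1)\le56\,|y^+-y| .
\end{equation}
Along $\Gamma_-$, the coordinate $z_1$ stays positive and decreases to $0$. Along $\Gamma_+$, it exceeds any given level below $1$ after finitely many steps.

\emph{Step 5: the run.} For $j\ge j_0$, with $j_0$ large, define $\bar z_j\in(0,1/2]$ by $\chi(\bar z_j)=\ell_j$. The \emph{core} of $J_j$, $j\ge j_0$, is the set of its points at distance at least $9\ell_j$ from both endpoints. Start with $y>y^*$ and $z\in\Gamma_-$, and repeat the following round.
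\begin{enumerate}
\item Take slow steps on $\Gamma_-$ until the following holds: if $y\in J_j$ with $j\ge j_0$, then $z_1\le\bar z_j/2$.
\item If $y$ is in no core, take one fast step on $\Gamma_-$. If $y$ is in the core of $J_j$, make an \emph{excursion}: take a fast step and switch to $\Gamma_+$, take slow steps until $z_1\ge\bar z_j$, and take a fast step and switch back to $\Gamma_-$.
\end{enumerate}

By (b), applied with $j$ large, $y$ always stays above $y^*$. By (a), a string of slow steps meets only finitely many $J_j$. So the first phase ends.

By (a), (b) and (c), both fast steps of an excursion have length at least $\ell_j/14$. By \eqref{zstep}, both start with $z_1\le\bar z_j+\ell_j^2$, and hence with $\chi(z_1)\le2\ell_j$. Thus \eqref{switch} holds, and $z_1$ never exceeds $1/2+5\ell_j^2<1$. We have therefore defined a bounded run. Each excursion from the core of $J_j$ adds at least $\bar z_j/2$ to its length.

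Let $Y_0,Y_1,\dots$ be the values of $y$ at the beginnings of the second phases. By (d), $Y_i\to y^*$, and $Y_0>\max J_j$ for large $j$. Between $Y_i$ and $Y_{i+1}$ there are at most two fast steps and two strings of slow steps. Let $y'$ and $y'-14\ell_j$ be nodes of $J_j$. By (a) and (b), $Y_i\ge y'$ implies $Y_{i+1}\ge y'-14\ell_j$. For large $j$, every such window $[y'-14\ell_j,y')$ therefore contains some $Y_i$. The core contains at least $M_j/14-3$ disjoint windows. Hence the length is infinite provided that
\begin{equation}\label{diverge}
\sum_jM_j\bar z_j=\infty .
\end{equation}

\emph{Step 6: choice of $q_j$ and $\chi$.} In both cases set $\chi=0$ on $(-\infty,0]$. For the semialgebraic example, take $q_j=q$ so large that the bound in \eqref{dimK} exceeds $d$. For $z_1>0$, take $\chi(z_1)=z_1^N/N$, where $N\ge3$ is an integer with $(2q)^{1/N}\le3/2$. Then $M_j\bar z_j\ge(N/4)^{1/N}$, and \eqref{diverge} holds.

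For the second example, take $q_j=j+2$ and $\chi(z_1)=e^{-1/z_1}$. Then $\dim_HK=1$ by \eqref{dimK}. Since $1/\bar z_j=\log(1/\ell_j)=O(j\log j)$, \eqref{diverge} holds again.
\end{proof}

\section{Conclusion}
The finite length theorem of \cite{HWZ} remains true when the KL property is replaced by integrable slope at one cluster point. For partly tame objectives, this condition holds after almost every perturbation of the non-tame term, even when the critical points stay degenerate. The bounds on the exceptional set cannot be improved in general in terms of Hausdorff dimension.

Two questions remain open. For an arbitrary lsc $g$, our proof uses both a shift and a tilt, and we do not know whether the tilt alone suffices. Also, Theorem \ref{thm3} uses kernels that change with the iteration, as Algorithm \ref{alg} permits. The exceptional set may be smaller for a fixed kernel.

\end{document}
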